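\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathcal{N}_n}
\newcommand{\II}{\mathbb{I}}
\newcommand{\can}{\operatorname{can}}
\newcommand{\img}{\operatorname{Im}}
\newcommand{\triv}{(\cdot,\langle\ \rangle)}

\begin{document}

\title{Equivalence and Implication of Two Conditional Mutual Independencies: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ and $K'$ be conditional mutual independencies (CMIs) on finitely many discrete random variables, with overlapping groups allowed. Guo, Yeung, and Guo proved, for variables of finite entropy, that $K$ and $K'$ are equivalent exactly when their canonical forms agree, and that $K$ implies $K'$ exactly when $K'$ is a sub-CMI of $K$. We give short, self-contained proofs of both theorems. Necessity follows from one lemma about copies of a random bit and one parity example. Sufficiency follows because independent variables stay independent when each is conditioned on an event of its own. No information measure is used, so the proofs also cover discrete variables of infinite entropy.
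\end{abstract}

\section{Introduction}

Throughout, $X_1,\ldots,X_n$ are discrete random variables and $\N=\{1,\ldots,n\}$. For $A\subseteq\N$ we put $X_A=(X_m,\ m\in A)$, and $X_\emptyset$ is a constant. ``Independent'' means mutually independent, and ``constant'' means constant with probability one. We condition only on events of positive probability.

\begin{define}[Conditional Mutual Independence]\label{def:cmi}
A \emph{CMI} is a pair $K=(C,\langle Q_1,\ldots,Q_k\rangle)$, where $k\ge0$ and $C,Q_1,\ldots,Q_k$ are arbitrary subsets of $\N$. The order of the $Q_i$ is ignored, but repetitions count. The CMI is \emph{valid} for a joint distribution if $X_{Q_1},\ldots,X_{Q_k}$ are independent given each value of $X_C$. It is \emph{degenerate} if it is valid for every distribution.
\end{define}

\begin{define}[Implication and Equivalence]
$K$ \emph{implies} $K'$ if $K'$ is valid for every distribution for which $K$ is valid. They are \emph{equivalent}, written $K\sim K'$, if each implies the other.
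\end{define}

Since the sets may overlap, a CMI can also express a functional dependency. For instance, $(\{1\},\langle\{2\},\{2\}\rangle)$ says that $X_1$ determines $X_2$. Guo, Yeung, and Guo \cite{GYG} showed how to decide from the index sets alone
\begin{enumerate}
\item whether $K\sim K'$ \cite[Theorem III.3 and Proposition IV.1]{GYG};
\item whether $K$ implies $K'$ \cite[Theorem IV.9]{GYG}.
\end{enumerate}
Their proofs, the only earlier ones that we know in this generality, assume finite entropies and examine the possible positions of a few indices case by case. We prove the same two theorems without using any result of \cite{GYG}. The canonical form and the notion of a sub-CMI are theirs, and both kinds of counterexample used below occur in their paper.

The simplification has two sources. First, we determine once, for a single CMI, all sets $T$ such that copying one random bit to the positions in $T$ violates it. The canonical form, and all but one of the conditions for implication, can be read from this family of sets. Second, we fix the value of the conditioning variables. Functionally dependent variables then become constants, and only ordinary independence remains.

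The family just described comes from information theory. It extends the \emph{image} of a full CMI (one whose sets partition $\N$), which Yeung, Lee, and Ye \cite{YLY} studied by means of the $I$-measure \cite{Yeung91}. A full CMI is known to be recoverable from the largest atom and the two-index atoms of its image; see \cite[Section 2.2]{YACCM}. Our proof of the equivalence theorem adapts that argument to arbitrary CMIs. Inclusion of images as a necessary condition for implication is also an existing idea; see \cite[Section 6.2]{Kenig} and, in lattice language, \cite{NGSV}.

In the literature on graphical models, the closest result is Studen\'y's description of the consequences of one conditional independency with two groups and pairwise disjoint index sets: they are the statements that it \emph{dominates} \cite[Section 3]{Studeny}. Parity counterexamples were used by Geiger, Paz, and Pearl \cite{GPP}. The facts behind our sufficiency proof are forms of the familiar decomposition and weak union rules \cite{Dawid}.

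Section~\ref{sec:pre} lists those facts. Section~\ref{sec:char} treats equivalence, Section~\ref{sec:imp} treats implication, and Section~\ref{sec:conc} compares the argument with the original one.

\section{Preliminaries}\label{sec:pre}

The following textbook properties are all the probability theory that the proofs need. A family with at most one member counts as independent.

\begin{proposition}\label{prop:basic}
Let $Y_1,\ldots,Y_k$ be discrete random vectors.
\begin{itemize}
\item[a)] Deleting constant components or constant vectors does not change whether they are independent.
\item[b)] If they are independent, so are functions of pairwise disjoint subfamilies of them.
\item[c)] If they are independent, a component shared by two of them is constant.
\item[d)] If they are independent, they remain so given an event of the form $\bigcap_i\{Y_i\in B_i\}$.
\end{itemize}
\end{proposition}

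\begin{proof}
Parts a) and b) are immediate from the product formula for the joint distribution. In c), the shared component $Z$ is independent of itself, so $\Pr\{Z=z\}=\Pr\{Z=z\}^2$ for all $z$. In d), the conditional probability of $(y_1,\ldots,y_k)\in B_1\times\cdots\times B_k$ is the product $\prod_i\big(\Pr\{Y_i=y_i\}/\Pr\{Y_i\in B_i\}\big)$.
\end{proof}

\section{Characterization of a CMI}\label{sec:char}

We recall the canonical form, define the image, and show in Theorem~\ref{thm:equiv} that either one characterizes a CMI up to equivalence.

\begin{define}[Canonical Form \cite{GYG}]\label{def:can}
For $K=(C,\langle Q_1,\ldots,Q_k\rangle)$, let $\II$ be the set of indices outside $C$ that lie in $Q_i$ for at least two values of $i$. The \emph{blocks} $P_1,\ldots,P_t$ of $K$ are the nonempty sets among the $Q_i\setminus(C\cup\II)$, except that if there is only one such set, we discard it and put $t=0$. Let $P=\bigcup_iP_i$ and
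\[
\can(K)=(C,\langle\II,\II,P_1,\ldots,P_t\rangle).
\]
An empty $\II$ is omitted. If $\II=\emptyset$ and $t=0$, we write $\can(K)=\triv$ regardless of $C$.
\end{define}

This is the form written $\can(\operatorname{pur}(K))$ in \cite{GYG}. The sets $C,\II,P_1,\ldots,P_t$ are pairwise disjoint, and $t\ne1$. We say that $K$ \emph{separates} $a$ and $b$ if $a\in P_i$ and $b\in P_j$ for some $i\ne j$. The corresponding sets for a second CMI $K'$ are denoted by $C',\II',P'_1,\ldots,P'_s$.

\begin{lemma}\label{lem:meaning}
$K$ is valid if and only if, given each value of $X_C$, the vector $X_\II$ is constant and $X_{P_1},\ldots,X_{P_t}$ are independent.
\end{lemma}

\begin{proof}
Condition on a value of $X_C$. If the $X_{Q_i}$ are independent, then $X_\II$ is constant by Proposition~\ref{prop:basic}c). So in both directions we may assume that $X_{C\cup\II}$ is constant. By Proposition~\ref{prop:basic}a), we may then delete $C\cup\II$ from every $Q_i$ and drop the empty sets. What remains is the list of blocks, or a single set, which imposes no condition.
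\end{proof}

\begin{define}[Image]
$\img(K)$ is the family of all sets $T\subseteq\N\setminus C$ that meet $\II$ or meet at least two blocks of $K$.
\end{define}

If $\can(K)=\triv$, the image is empty. The definition also gives the following at once.
\begin{itemize}
\item[(I1)] If $\can(K)\ne\triv$, then $\N\setminus C$ is the largest member of $\img(K)$.
\item[(I2)] $\{a\}\in\img(K)$ if and only if $a\in\II$.
\item[(I3)] For $a,b\notin\II$, we have $\{a,b\}\in\img(K)$ if and only if $K$ separates $a$ and $b$.
\end{itemize}

\begin{lemma}\label{lem:copy}
Let $T\subseteq\N$ and let $U$ be a fair bit. Put $X_m=U$ for $m\in T$ and $X_m=0$ otherwise. Then $K$ is invalid for this distribution if and only if $T\in\img(K)$. Consequently, if $K$ implies $K'$, then $\img(K')\subseteq\img(K)$.
\end{lemma}

\begin{proof}
If $T$ meets $C$, all variables are constant given $X_C$, so $K$ is valid. Otherwise $X_C$ is constant, and conditioning on it has no effect. A vector $X_A$ is a one-to-one function of $U$ if $T$ meets $A$, and is constant if not. Hence $X_\II$ is nonconstant exactly when $T$ meets $\II$, and the $X_{P_i}$ are dependent exactly when $T$ meets at least two blocks. Now apply Lemma~\ref{lem:meaning}. The last assertion holds because a distribution that violates $K'$ must then violate $K$.
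\end{proof}

By the two lemmas and (I1), $K$ is degenerate if and only if $\can(K)=\triv$.

\begin{theorem}\label{thm:equiv}
For CMIs $K$ and $K'$ on discrete random variables $X_1,\ldots,X_n$,
\[
K\sim K'\iff\img(K)=\img(K')\iff\can(K)=\can(K').
\]
\end{theorem}

\begin{proof}
Equal canonical forms give equivalence by Lemma~\ref{lem:meaning}, and equivalence gives equal images by Lemma~\ref{lem:copy}. It remains to recover $\can(K)$ from $\img(K)$. If the image is empty, then $\can(K)=\triv$ by (I1). Otherwise (I1)--(I3) determine $C$, $\II$, and the separated pairs. These pairs determine the blocks: since $t\ne1$, the set $P$ is the union of the separated pairs, and two indices of $P$ share a block exactly when they are not separated.
\end{proof}

\section{Implication of a CMI}\label{sec:imp}

We state the definition of a sub-CMI, rewrite it as four conditions, and prove in Theorem~\ref{thm:imp} that it characterizes implication.

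Given $K$ and $K'$, delete the indices in $\II$ from the canonical form of $K'$. Explicitly, put $C''=C'\setminus\II$ and $\II''=\II'\setminus\II$. Let $P''_1,\ldots,P''_r$ be the nonempty sets among the $P'_j\setminus\II$, where a lone set is again discarded, so that $r\ne1$. Put $P''=\bigcup_jP''_j$ and
\[
K''=(C'',\langle\II'',\II'',P''_1,\ldots,P''_r\rangle).
\]
With the conventions of Definition~\ref{def:can}, this is the CMI $R_K^{K'}$ of \cite{GYG}, and it is its own canonical form. It is degenerate exactly when $\II''=\emptyset$ and $r=0$. It separates $a$ and $b$ exactly when $K'$ separates them and $a,b\notin\II$.

\begin{define}[Sub-CMI {\cite[Definition IV.3]{GYG}}]\label{def:sub}
$K'$ is a \emph{sub-CMI} of $K$ if i), ii), or iii) holds:
\begin{itemize}
\item[i)] $K'$ is degenerate;
\item[ii)] $K''$ is degenerate and $C\subseteq C'$;
\item[iii)] $K''$ is non-degenerate, $\II''=\emptyset$, $P''\subseteq P$, $C\subseteq C''\subseteq(C\cup P)\setminus P''$, and $K$ separates every pair that $K''$ separates.
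\end{itemize}
\end{define}

If $K$ is degenerate, then $\II=P=\emptyset$, and no non-degenerate $K'$ satisfies ii) or iii), whatever $C$ is. It therefore does no harm that $\triv$ leaves $C$ unspecified.

\begin{lemma}\label{lem:four}
A non-degenerate $K'$ is a sub-CMI of $K$ if and only if all of the following hold:
\begin{itemize}
\item[(S1)] $C\subseteq C'$;
\item[(S2)] $\II'\subseteq\II$;
\item[(S3)] $K$ separates every pair that $K''$ separates;
\item[(S4)] if $r\ge2$, then $C'\subseteq C\cup\II\cup P$.
\end{itemize}
\end{lemma}

\begin{proof}
Both ii) and iii) require $\II''=\emptyset$, which is (S2), so assume this. If $r=0$, only ii) can apply. It reduces to (S1), while (S3) and (S4) are vacuous. If $r\ge2$, only iii) can apply. There $C\subseteq C''$ is (S1) because $C\cap\II=\emptyset$, and $C''\subseteq(C\cup P)\setminus P''$ is (S4) because $C''\cap P''=\emptyset$. Finally, $P''\subseteq P$ follows from (S3), since each index of $P''$ belongs to a pair that $K''$ separates.
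\end{proof}

Images will account for (S1)--(S3). The next example shows why (S4) needs a different distribution.

\begin{example}
Let $n=3$, $K=(\emptyset,\langle\{1\},\{2\}\rangle)$, and $K'=(\{3\},\langle\{1\},\{2\}\rangle)$. Then $\img(K')=\{\{1,2\}\}\subseteq\img(K)$, and only (S4) fails. If $X_1,X_2$ are independent fair bits and $X_3=X_1\oplus X_2$ is their sum modulo $2$, then $K$ is valid and $K'$ is not.
\end{example}

\begin{theorem}\label{thm:imp}
For CMIs $K$ and $K'$ on discrete random variables $X_1,\ldots,X_n$, the CMI $K'$ is implied by $K$ if and only if it is a sub-CMI of $K$.
\end{theorem}

\begin{proof}
Both statements hold when $K'$ is degenerate. Assume that it is not. By Lemma~\ref{lem:four}, we must show that $K$ implies $K'$ exactly when (S1)--(S4) hold.

\smallskip
\noindent\textbf{Necessity.}
Suppose that $K$ implies $K'$. Then $\img(K')\subseteq\img(K)$ by Lemma~\ref{lem:copy}. By (I1), the set $\N\setminus C'$ lies in $\img(K')$, hence in $\img(K)$, so it avoids $C$. This is (S1). Comparing singletons gives (S2), by (I2). A pair separated by $K''$ lies in $\img(K')\subseteq\img(K)$ and avoids $\II$, so $K$ separates it by (I3). This is (S3).

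Suppose that (S4) fails, so that $r\ge2$ and some $c\in C'$ lies outside $C\cup\II\cup P$. Choose $a,b$ separated by $K''$. They are separated by $K'$ and, by (S3), by $K$. In particular $a,b\notin C'$, so $a,b,c$ are distinct. Let $X_a,X_b$ be independent fair bits, let $X_c=X_a\oplus X_b$, and set all other variables to $0$. Then $X_{C\cup\II}$ is constant and the $X_{P_i}$ are independent, so $K$ is valid by Lemma~\ref{lem:meaning}. Given that $X_{C'}$ is zero, that is, given $X_c=0$, the variables $X_a$ and $X_b$ are the same fair bit. As $a$ and $b$ lie in different blocks of $K'$, the same lemma shows that $K'$ is invalid. This contradiction proves (S4).

\smallskip
\noindent\textbf{Sufficiency.}
Assume (S1)--(S4), and take a distribution for which $K$ is valid. Fix an event $E=\{X_{C'}=x_{C'}\}$ of positive probability. We check the condition of Lemma~\ref{lem:meaning} for $K'$ given $E$.

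By (S1), $x_{C'}$ has a subvector $x_C$, and $E\subseteq E_0=\{X_C=x_C\}$. Given $E_0$, the vector $X_\II$ is constant and the $X_{P_i}$ are independent, by Lemma~\ref{lem:meaning}. Thus $X_\II$ is constant given $E$, and by (S2) so is $X_{\II'}$. By Proposition~\ref{prop:basic}a), it remains to show that the nonempty vectors among the $X_{P'_j\setminus\II}$ are independent given $E$. If $r=0$, there is at most one of them and we are done.

If $r\ge2$, these vectors are $X_{P''_1},\ldots,X_{P''_r}$, and (S4) gives
\[
E=E_0\ \cap\ \{X_{C'\cap\II}=x_{C'\cap\II}\}\ \cap\ \bigcap_{i=1}^t\{X_{C'\cap P_i}=x_{C'\cap P_i}\}.
\]
Given $E_0$, the middle event has probability $1$, because $X_\II$ is constant and $\Pr(E)>0$. Proposition~\ref{prop:basic}d), applied to the distribution given $E_0$, therefore shows that the $X_{P_i}$ are independent given $E$. By (S3), the blocks $P_i$ cover $P''$, and no block meets two of the $P''_j$. So each $X_{P''_j}$ is a function of the subfamily $(X_{P_i}:P_i\cap P''_j\ne\emptyset)$, and these subfamilies are pairwise disjoint. By Proposition~\ref{prop:basic}b), the $X_{P''_j}$ are independent given $E$.
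\end{proof}

\begin{remark}
In \cite{GYG}, only distributions of finite entropy are considered, and validity is expressed by
$H(X_{Q_1},\ldots,X_{Q_k}\mid X_C)=\sum_iH(X_{Q_i}\mid X_C)$.
For such distributions this identity is equivalent to validity in the sense of Definition~\ref{def:cmi} \cite[Chapter 2]{YeungBook}. Our sufficiency arguments apply to each discrete distribution separately, and all our counterexamples are $\{0,1\}$-valued. Hence both theorems hold when implication and equivalence refer to any class of discrete distributions that contains the distributions on $\{0,1\}^n$. This includes the class used in \cite{GYG}.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conc}

We have proved both characterizations of \cite{GYG} for arbitrary pairs of CMIs on discrete random variables. The savings over the original argument are as follows.
\begin{itemize}
\item The proofs of Lemma III.8 and Theorems III.2, III.3, and IV.1--IV.5 of \cite{GYG} rest on thirteen separate calculations with copies of one random variable, and one with a parity distribution. Here Lemma~\ref{lem:copy} replaces all thirteen. The case distinctions reduce to inspecting the largest member, the singletons, and the pairs of an image.
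\item Sufficiency is obtained in \cite{GYG} from Theorems IV.6--IV.8 and supporting entropy identities and inequalities. Here it is one conditioning of a product distribution on a product event.
\end{itemize}
The authors of \cite{GYG} remark, without giving a proof, that the finite-entropy assumption can be removed by working with the distributions directly. The argument above does this for discrete variables. We have not treated non-discrete variables or implications with several premises.

\end{document}
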